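\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\d{\partial}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\mR{\mathbb{R}}
\def\mT{\mathbb{T}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\bJ{\mathbf{J}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\fS{\mathfrak{S}}

\begin{document}

\title[The Number of Entropy Dissipation Breaks]
{High-Speed Trajectories and the Number of Entropy Dissipation Breaks
in Stochastic Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Langevin dynamics with smooth coefficients under the Einstein
relation. The dissipation of relative entropy has a break whenever the
conditional momentum distribution is Maxwellian. Vladimirov proved that such
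breaks are isolated before equilibrium, so that the entropy strictly
decreases. We show that there is at most one pre-equilibrium break if the
position space is a torus and either the damping is isotropic (a
position-dependent scalar multiple of the mass matrix) or the mass matrix is
constant. The potential and the initial distribution are arbitrary, and the
bound is attained. On unbounded position spaces, we assume uniform regularity
of the coefficients and a bounded ratio of the initial and invariant densities.
The same bound then holds for subquadratic forcing with isotropic damping or
constant matrices, and for a class of asymptotically homogeneous superquadratic
potentials with constant, proportional mass and damping. For constant matrices
and a Hessian of the potential which converges at infinity, the gap between
two pre-equilibrium breaks must be a focal time of the limiting linear system.
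For quadratic potentials, every focal time occurs.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A mechanical system in contact with a heat bath loses energy through friction
and regains it from thermal noise. In the Langevin model, both effects act on
the momenta and reach the positions only through the Hamiltonian coupling.
Under the Einstein relation, the Maxwell-Boltzmann distribution is invariant,
and the relative entropy with respect to it cannot increase. Its dissipation
rate, however, vanishes as soon as the momentum is Maxwellian conditionally on
the position, whatever the distribution of the position may be.

Desvillettes and Villani \cite{DV} obtained convergence rates by showing that
such local equilibria are unstable. The dissipation can indeed vanish away from
equilibrium, as discussed for linear systems in \cite{AAS,AE}. Vladimirov
\cite{V1} called these instants entropy dissipation breaks and studied them for
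position-dependent mass, damping and diffusion matrices. His main theorem
\cite[Theorem 6.6]{V1} says that the entropy strictly decreases until
equilibrium is reached. The proof shows that a pre-equilibrium break is a
stationary point of inflection, so that these breaks are isolated and hence
countable. The $\chi^2$-divergence has the same breaks and is treated in
\cite{V2}.

Much has since been learnt about the rate of decay, including sharp exponential
rates for convex potentials \cite{L}, cubic short-time bounds \cite{LL} and
exponential convergence on compact manifolds \cite{Vi}. These estimates concern
the entropy lost over an interval of time and do not count the zeros of the
dissipation rate. For example, the harmonic oscillator converges exponentially
and can have infinitely many breaks. To our knowledge, isolation is all that
has been proved about the set of breaks for nonlinear systems.

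The present paper replaces ``countably many'' with ``at most one'' for three
classes of systems, specified by conditions (A)--(C) in Section~\ref{sec:sys}.
On a torus, the result holds for any smooth potential and any initial
distribution, provided the damping is isotropic or the mass matrix is constant.
On an unbounded position space, we need uniform bounds on the coefficients and
an initial density dominated by a multiple of the invariant one. The result
then covers potentials with $|V'|^2=o(V)$, if the damping is isotropic or the
matrices are constant. It also covers potentials close enough to a homogeneous
one of degree $d>2$, if the mass and damping matrices are constant and
proportional. One break can occur, and the omission of quadratic growth is
necessary. In the quadratic regime with constant matrices, we restrict the
possible gaps between breaks instead. For a torus with variable mass and
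anisotropic damping, we prove less: the breaks eventually cease unless the
entropy decays superexponentially along them.

The argument of \cite{V1} is local in time and does not distinguish these
systems from the harmonic oscillator. We use the fact that two breaks make the
mean of a function of the terminal position independent of the initial
velocity, and we send that velocity to infinity. A fast trajectory, traversed
on a slightly different clock, is almost a trajectory again. A change in the
initial speed can thus be traded for a displacement of the initial position,
which forces the mean to be independent of the position as well.

Several ingredients are borrowed. Perturbing a diffusion by changes of time and
drift is in the spirit of Krylov's quasiderivatives \cite{Kr}. The rescaling in
Section~\ref{sec:mass} is mechanical similarity \cite[\S 10]{LaLi}, and the
removal of resonances by a volume estimate is customary in averaging theory
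\cite{AKN}. Deterministic shifts of kinetic trajectories, as in
Section~\ref{sec:lin}, are used for coupling in \cite{GW}.

Section~\ref{sec:sys} describes the systems and the assumptions.
Section~\ref{sec:breaks} turns a pair of breaks into a boundary value problem.
Section~\ref{sec:fast} develops perturbation estimates at high speed.
Sections~\ref{sec:iso} and \ref{sec:mass} apply them to isotropic damping and
to constant mass. Section~\ref{sec:main} contains the main theorem.
Section~\ref{sec:lin} treats quadratic growth and sharpness, and
Section~\ref{sec:conc} lists what remains open.

\section{Stochastic Hamiltonian Systems in Position-Velocity Variables}
\label{sec:sys}

The position space $S$ is a product of $n$ factors, each of which is $\mR$ or
$\mT:=\mR/(2\pi\mathbb{Z})$. We write $\|v\|_N^2:=v^\rT Nv$ and use
$\langle\cdot,\cdot\rangle$ for the Frobenius inner product. As in \cite{V1},
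the position $Q$ and the momentum $P$ satisfy
\begin{equation}\label{SH}
  \dot Q=M(Q)^{-1}P,\qquad
  \rd P=-\big(\d_qH(Q,P)+F(Q)\dot Q\big)\rd t+\sqrt{D(Q)}\,\rd W.
\end{equation}
Here, $W$ is a standard Wiener process, the Hamiltonian is
$H:=\frac12\|p\|_{M(q)^{-1}}^2+V(q)$, and the Einstein relation
$F=\frac12\beta D$ holds with a constant $\beta>0$.

The following is assumed throughout. The symmetric matrices $M$, $D$ are
smooth, uniformly positive definite and bounded together with their derivatives
of every order. The potential $V$ is smooth and has compact sublevel sets,
$\re^{-\beta V}$ is integrable, and
\begin{equation}\label{Vreg}
  V\geqslant1,\qquad |\d_q^kV|\leqslant C_kV,\qquad k\geqslant1.
\end{equation}
On $\mT^n$, this amounts to smoothness and positive definiteness, since a
constant can be added to $V$. The letters $c$, $C$ in estimates denote positive
constants which may change from line to line.

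By the Ito lemma,
\begin{equation}\label{dH}
  \rd H=\Big(\frac12\langle D,M^{-1}\rangle-\|\dot Q\|_F^2\Big)\rd t
  +\dot Q^\rT\sqrt D\,\rd W.
\end{equation}
The drift is bounded above, so there is no explosion. The probability density
function (PDF) $f_*\propto\re^{-\beta H}$ is invariant \cite[Lemma 4.1]{V1}.
The noise fields and their commutators with the drift span the phase space.
Hence, by H\"ormander's theorem \cite{H}, the state has a smooth PDF
$f(t,q,p)$ for $t>0$, for any initial distribution. In terms of the ratio
$u:=f/f_*$, the Fokker-Planck-Kolmogorov equation (FPKE) reads
\begin{equation}\label{FPKE}
  \d_tu=\d_qH^\rT\d_pu-\d_pH^\rT\d_qu
  +\frac1{2f_*}\mathrm{div}_p(f_*D\d_pu).
\end{equation}

It will be convenient to use the velocity $v=M(q)^{-1}p$ and the process
$Z:=(Q,\dot Q)$, and to regard $H=\frac12\|v\|_M^2+V$ as a function of
$z=(q,v)$. The generator of $Z$ is
\begin{equation}\label{L}
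  \cL=v^\rT\d_q+a^\rT\d_v+\frac12\langle A,\d_v^2\rangle,\qquad
  a:=-\Gamma(v,v)-M^{-1}V'-Gv,
\end{equation}
where $A:=M^{-1}DM^{-1}$, $G:=M^{-1}F$, and $\Gamma$ consists of the
Christoffel symbols of the metric $M$. The part
$\cL_0:=v^\rT\d_q-\Gamma(v,v)^\rT\d_v$ generates the geodesic flow and
annihilates the speed $\|v\|_M$. Reversing the momentum changes the sign of the
Hamiltonian terms in (\ref{FPKE}) and preserves the last one. Therefore,
\begin{equation}\label{uhat}
  \wh u(t,q,v):=u(t,q,-M(q)v)
  \qquad\text{satisfies}\qquad
  \d_t\wh u=\cL\wh u.
\end{equation}

The three classes of systems are as follows. The asymptotic relations refer to
$q\to\infty$ in $S$ and are void on $\mT^n$.
\begin{itemize}
\item[(A)] $F(q)=\gamma(q)M(q)$ with a scalar function $\gamma$, and
$|V'|^2=o(V)$.
\item[(B)] $M$ is constant, $|V'|^2=o(V)$, and either $S=\mT^n$ or $F$ is
constant.
\item[(C)] $S=\mR^n$, $M$ is constant, $F=\gamma M$ with a constant $\gamma$,
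and, for some $d>2$,
\begin{equation}\label{hom}
  |q|^2+|V''(q)q-(d-1)V'(q)|^2=o(V(q)).
\end{equation}
\end{itemize}
Every system on $S=\mT$ satisfies (A). The relation (\ref{hom}) holds for the
double well $1+(|q|^2-1)^2$, and for any positive potential which is
homogeneous of degree $d>2$ outside a ball.

\section{Relative Entropy Dissipation Breaks}\label{sec:breaks}

The relative entropy and its dissipation rate are
\[
  \cF(t):=\int f_*u\ln u\,\rd q\,\rd p,\qquad
  \cI(t):=\frac12\int_{u>0}f_*\frac{\|\d_pu\|_D^2}{u}\,\rd q\,\rd p,
\]
with values in $[0,+\infty]$. The identity $\dot\cF=-\cI$ is
\cite[Lemma 6.1]{V1}. We record a standard version of it which does not
presuppose differentiability.

\begin{lem}\label{lem:diss}
For $0<s<t$, one has $\cF(s)=\cF(t)+\int_s^t\cI(t')\rd t'$. If the initial
entropy is finite, then
\begin{equation}\label{Dini}
  \limsup_{s\to t}\frac{\cF(s)-\cF(t)}{s-t}\leqslant-\cI(t),\qquad t>0.
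\end{equation}
\end{lem}
\begin{proof}
Let $\Psi_k(1)=\Psi_k'(1)=0$, where the functions $\Psi_k''\geqslant0$ are
continuous, compactly supported in $(0,\infty)$ and increase to $1/y$. Then
$\Psi_k(y)$ increases to $y\ln y-y+1$, and
$0\leqslant\Psi_k(y)\leqslant C_k(1+y)$. Put $\chi_j:=\chi(H/j)$, where $\chi$
is smooth and nonincreasing, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$.
By (\ref{FPKE}),
\[
  \d_t\int f_*\Psi_k(u)\chi_j
  =-\frac12\int f_*\Psi_k''(u)\|\d_pu\|_D^2\chi_j+\int f_*\Psi_k(u)\cL\chi_j.
\]
In view of (\ref{dH}), the functions $\cL\chi_j$ are uniformly bounded and tend
to zero pointwise. Integration in time, followed by the limits $j\to\infty$ and
$k\to\infty$, gives the identity. By Fatou's lemma, $\cI$ is lower
semicontinuous, which yields (\ref{Dini}).
\end{proof}

The set of breaks and its pre-equilibrium part are
\[
  \fS:=\{t>0:\ \cI(t)=0\},\qquad \fS_\tau:=\fS\cap(0,\tau),
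\]
where $\tau:=\inf\{t>0:f(t,\cdot)=f_*\}\in[0,+\infty]$. Thus $t\in\fS$ if and
only if $u(t,q,p)$ does not depend on $p$, that is, the conditional momentum
PDF equals its invariant counterpart. Our only assumption on the initial
distribution is that
\begin{equation}\label{init}
  S=\mT^n,\quad\text{or the initial state has a PDF with }f(0,\cdot)\leqslant Cf_*.
\end{equation}

Suppose (\ref{init}) holds and $t_1<t_2$ are two breaks. Put
\[
  \ell:=t_2-t_1,\qquad u_j(q):=\wh u(t_j,q,v),\qquad
  w(s,z):=\wh u(t_2-s,z),\qquad \cA:=\d_s+\cL.
\]
Then (\ref{uhat}) leads to the overdetermined problem
\begin{equation}\label{BVP}
  \cA w=0,\qquad w(0,q,v)=u_2(q),\qquad w(\ell,q,v)=u_1(q).
\end{equation}
A bound $f\leqslant Cf_*$ persists in time by the invariance of $f_*$. On a
torus it holds at $t_1$, because $u_1$ is continuous. Hence, $w$ is a bounded
smooth solution of $\cA w=0$ for $s\leqslant\ell$, and one of the following is
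true:
\begin{itemize}
\item[(i)] $w$ is a bounded smooth solution for $s\leqslant\ell'$, with some
$\ell'>\ell$;
\item[(ii)] $S=\mT^n$, and $w(\ell,\cdot)$ does not depend on $v$.
\end{itemize}
Since $w(s,Z(s))$ is a bounded martingale for any initial condition $(q,v)$,
\begin{equation}\label{mean}
  u_2(q)=\bE_{q,v}\,u_1(Q(\ell)),\qquad q\in S,\ v\in\mR^n.
\end{equation}
Our aim is to deduce that $u_2$ is constant. By normalisation, this means that
$f(t_2,\cdot)=f_*$.

\section{Perturbations of High-Speed Trajectories}\label{sec:fast}

In this section, $w$ is any bounded smooth solution of $\cA w=0$ for
$s\leqslant\ell$ which satisfies (i) or (ii). We introduce a speed parameter
$R\to+\infty$, to which the symbols $O$, $o$ refer from now on, and an
auxiliary scale $\rho:=R^{-5/9}$. The exponent is chosen so that
\begin{equation}\label{rho}
  R\rho^2\to0,\qquad R^2\rho^3\to\infty,\qquad R^3\rho^5\to\infty.
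\end{equation}
Put $\ell_R:=\ell$ if (i) holds, and $\ell_R:=\ell-\rho^2$ otherwise.

We use the following interior estimate. Let $U(\varsigma,x,y)$ be a smooth
solution of
\begin{equation}\label{model}
  \d_\varsigma U+y^\rT\d_xU+B^\rT\d_yU+\frac12\langle\wh A,\d_y^2U\rangle=0,
  \qquad |\varsigma|,|x|,|y|<1,
\end{equation}
with smooth coefficients and $\wh A\succcurlyeq cI_n$. Then each derivative of
$U$ at the origin is bounded by $C\sup|U|$, where $C$ depends only on $n$, $c$,
the order of the derivative, and bounds for $\wh A$, $B$ and finitely many of
their derivatives. This is the quantitative form of H\"ormander's theorem,
obtained by iterating the subelliptic estimate \cite{H,Ko}; see also the
kinetic Schauder estimates in \cite{HS}.

\begin{lem}\label{lem:der}
For any $\Lambda\geqslant1$ and $i,j\geqslant0$, and all large $R$,
\begin{equation}\label{der}
  |\d_q^i\d_v^jw(s,z)|\leqslant C\rho^{-3i-j},\qquad
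  0\leqslant s\leqslant\ell_R,\quad H(z)\leqslant\Lambda R^2.
\end{equation}
\end{lem}
\begin{proof}
Fix such a point $(s_0,z_0)$, and let $(\bar q,\bar v)$ be the solution of
$\dot q=v$, $\dot v=a$ through it. Since $|\dot H|\leqslant CH$ along this
solution, $H\leqslant2\Lambda R^2$ for $|s-s_0|\leqslant\rho^2$. The bounded
function
\[
  U(\varsigma,x,y):=w\big(s,\bar q(s)+\rho^3x,\bar v(s)+\rho y\big),\qquad
  s=s_0+\rho^2\varsigma,
\]
solves (\ref{model}) with $\wh A=A(\bar q+\rho^3x)$ and
$B=\rho\big(a(\bar q+\rho^3x,\bar v+\rho y)-a(\bar q,\bar v)\big)$.

Put $a_R(q,\wh v):=R^{-2}a(q,R\wh v)$. By (\ref{Vreg}), $V$ changes by a
bounded factor over a unit distance. Hence, all derivatives of $a_R$ are
uniformly bounded in the unit neighbourhood of the curve $(\bar q,\bar v/R)$.
As a function of $\varsigma$, this curve is an integral curve of the field
$R\rho^2(\wh v,a_R)$, so its derivatives are uniformly bounded too. Finally,
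\[
  B=\int_0^1\big(R^2\rho^4(\d_qa_R)x+R\rho^2(\d_{\wh v}a_R)y\big)\rd\lambda,
\]
with the Jacobian matrices evaluated at
$(\bar q+\lambda\rho^3x,(\bar v+\lambda\rho y)/R)$. Since $R\rho^2\to0$, the
coefficients $\wh A$, $B$ and their derivatives are bounded uniformly in $R$,
$s_0$, $z_0$. The interior estimate gives (\ref{der}).
\end{proof}

Consider a family of continuous adapted processes
$\wt Z=(\wt Q,\dot{\wt Q})$, indexed by large $R$ and defined up to stopping
times $\vartheta\leqslant\ell$. We call it \emph{admissible}, with constant
$\Lambda$ and drift error $b$, if $\bP(\vartheta=\ell)\to1$ and, for
$s<\vartheta$,
\begin{gather}
  \rd\dot{\wt Q}=(a(\wt Z)+b)\rd s+\rd\mathcal M,\qquad
  \rd\mathcal M\,\rd\mathcal M^\rT=(A(\wt Q)+\Delta)\rd s,\notag\\
  H(\wt Z)\leqslant\Lambda R^2,\qquad |b|\leqslant\Lambda,\qquad
  \|\Delta\|\leqslant\Lambda/R,\label{adm}
\end{gather}
where $\mathcal M$ is a continuous martingale. Because of the error $\Delta$,
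Girsanov's theorem cannot be used to compare $\wt Z$ with $Z$. The next lemma
replaces it. We abbreviate
\[
  \bJ(\varphi):=\bE\int_0^{\min(\vartheta,\ell_R)}\varphi\,\rd s,
\]
with functions of $(s,z)$ evaluated at $(s,\wt Z(s))$.

\begin{lem}\label{lem:stab}
For an admissible family and all large $R$,
\begin{equation}\label{energy}
  \bJ(|\d_vw|^2)\leqslant C,
\end{equation}
where $C$ depends on the family only through $\Lambda$. Moreover,
\begin{equation}\label{stab}
  \bE w(\ell,\wt Z(\vartheta))-\bE w(0,\wt Z(0))=\bJ(b^\rT\d_vw)+o(1).
\end{equation}
\end{lem}
\begin{proof}
Put $\wt\cA:=\cA+b^\rT\d_v+\frac12\langle\Delta,\d_v^2\rangle$. For a smooth,
possibly complex, function $\varphi$, the Ito lemma for $|\varphi|^2$ and the
bound $A+\Delta\succcurlyeq cI_n$ give
\begin{equation}\label{square}
  c\,\bJ(|\d_v\varphi|^2)\leqslant\sup|\varphi|^2
  +2\bJ(|\varphi|\,|\wt\cA\varphi|),
\end{equation}
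where the supremum is over the compact set in (\ref{der}). Since $\cA w=0$,
\begin{equation}\label{comm}
  \wt\cA w=b^\rT\d_vw+\frac12\langle\Delta,\d_v^2w\rangle,\qquad
  \cA\d_vw=-\d_qw-(\d_va)^\rT\d_vw.
\end{equation}
On that set $\d_va=O(R)$, so that (\ref{rho}) and (\ref{der}) imply
$\wt\cA\d_vw=O(\rho^{-3})$. Let $J_k:=\bJ(|\d_v^kw|^2)$, which is finite.
Application of (\ref{square}) to $w$ and to the entries of $\d_vw$ yields
\[
  J_1\leqslant C\big(1+\sqrt{J_1}+R^{-1}\sqrt{J_2}\big),\qquad
  J_2\leqslant C\rho^{-3}\big(1+\sqrt{J_1}\big).
\]
As $R^2\rho^3\to\infty$, these inequalities give (\ref{energy}) and
$R^{-2}J_2\to0$. Therefore, the mean increment of $w(s,\wt Z(s))$ up to the
time $\min(\vartheta,\ell_R)$ equals
\[
  \bJ(\wt\cA w)=\bJ(b^\rT\d_vw)+o(1).
\]
Since $w$ is bounded and $\bP(\vartheta=\ell)\to1$, this proves (\ref{stab}) in
case (i).

In case (ii), we have $w(\ell_R,z)=\bE_zw(\ell,Z(\rho^2))$. By (\ref{dH}), the
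mean distance travelled in time $\rho^2$ from a point with
$H(z)\leqslant\Lambda R^2$ is $O(R\rho^2)=o(1)$. The distance between
$\wt Q(\ell_R)$ and $\wt Q(\ell)$ on $\{\vartheta=\ell\}$ obeys the same bound.
As $w(\ell,\cdot)$ is a uniformly continuous function of the position,
$w(\ell_R,\wt Z(\ell_R))-w(\ell,\wt Z(\ell))\to0$ uniformly on this event.
\end{proof}

The admissible families will be built from an auxiliary solution $Z$ of the
system, unrelated to $f$, with the initial condition
\begin{equation}\label{fast}
  Z(0)=(Q_0,RY_0),\qquad \|Y_0\|_{M(Q_0)}\leqslant2.
\end{equation}
The pair $(Q_0,Y_0)$ is independent of the noise and has a compactly supported
distribution which does not depend on $R$. Let $\zeta$ be the minimum of
$\ell+1$ and the first time when $H(Z)\geqslant3R^2$. Then, for any
$\sigma\in[0,1]$,
\begin{equation}\label{geo}
  \bP(\zeta=\ell+1)\to1,\qquad
  Q(\sigma/R)\to\exp_{Q_0}(\sigma Y_0)\quad\text{in probability},
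\end{equation}
where $\exp$ is the exponential map of $M$. Indeed,
$H(Z(0))\leqslant2R^2+C$, the drift in (\ref{dH}) is bounded above, and the
martingale part has variance $O(R^2)$ up to $\zeta$. Doob's inequality gives
the first limit. The second holds because the coefficients of the equation for
$(Q(s/R),\dot Q(s/R)/R)$ converge, uniformly on compact sets, to those of the
geodesic equation. We also note that the condition $|V'|^2=o(V)$ implies
\begin{equation}\label{force}
  V'(Q(s))=o(R)\qquad\text{uniformly for }s\leqslant\zeta.
\end{equation}

\section{Speed Shifts for Isotropic Damping}\label{sec:iso}

Isotropic damping slows a particle down without deflecting it, and the loss of
speed per unit length does not depend on the speed. A constant can therefore be
added to the speed along a whole trajectory.

\begin{lem}\label{lem:A}
Under condition \textup{(A)}, the function $u_2$ in \textup{(\ref{BVP})} is
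constant.
\end{lem}
\begin{proof}
Take a deterministic pair $(Q_0,Y_0)=(q,e)$ with $\|e\|_{M(q)}=1$, and let
$r:=\|\dot Q\|_{M(Q)}$. Put $c_0:=\frac12\re^{-(\ell+1)\sup\gamma}$. As long as
$s\leqslant\zeta$ and $r\geqslant c_0R$, it follows from (\ref{L}) and
(\ref{force}) that $\ln r$ has drift $-\gamma(Q)+o(1)$ and quadratic variation
$O(R^{-2})$. We can therefore stop $\zeta$ also at the first time when
$r\leqslant c_0R$, without affecting (\ref{geo}).

Fix $L\geqslant1$, $\lambda\in[0,L]$ and $\sigma\in[0,1]$. With
$\mu:=1+\lambda/r$, define a time change by
\[
  \theta(0)=\sigma/R,\qquad \dot\theta(s)=\mu(\theta(s)),
\]
and put $\wt Q(s):=Q(\theta(s))$. Let $\vartheta$ be the minimum of $\ell$ and
the first time when $\theta\geqslant\zeta$. Since $\dot\theta=1+O(1/R)$, we
have $\bP(\vartheta=\ell)\to1$. The new velocity is $\Theta(Z(\theta(s)))$,
where $\Theta(q,v):=v+\lambda v/\|v\|_M=\mu v$. For $\|v\|_M\geqslant c_0R$,
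this map satisfies
\[
  \cL_0\Theta=-\mu\Gamma(v,v),\quad (\d_v\Theta)v=v,\quad
  \d_v\Theta=I_n+O(R^{-1}),\quad \d_v^2\Theta=O(R^{-2}).
\]
Hence, in the time-changed filtration, the new velocity has drift
\[
  \mu\cL\Theta=-\mu^2\Gamma(v,v)-\gamma\mu v-M^{-1}V'+o(1)=a(\wt Z)+o(1),
\]
where (\ref{force}) is used. Its diffusion matrix is
$\mu(\d_v\Theta)A(\d_v\Theta)^\rT=A+O(1/R)$. The family is thus admissible with
$b=o(1)$, and Lemma~\ref{lem:stab} gives
\begin{equation}\label{shift}
  \bE u_2(Q(\sigma/R))
  =\bE\big(u_1(Q(\theta(\ell)));\ \zeta=\ell+1\big)+o(1).
\end{equation}

The left-hand side does not involve $\lambda$, so we average over this
parameter. On the event $\{\zeta=\ell+1\}$, write
$\theta(\ell)=\ell+y(\lambda)/R$. Differentiation of the identity
\[
  \int_{\sigma/R}^{\ell+y(\lambda)/R}\frac{r}{r+\lambda}\,\rd s=\ell
\]
shows that, uniformly for $\lambda\in[0,L]$,
\[
  y(0)=\sigma,\qquad y'(\lambda)=\kappa+O(1/R),\qquad
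  \kappa:=R\int_0^\ell\frac{\rd s}{r}\in
  \Big[\frac{\ell}{\sqrt6},\frac{\ell}{c_0}\Big].
\]
Neither $\kappa$ nor the bounded random function
$\Omega(y):=u_1(Q(\ell+y/R))$ depends on $\sigma$ or $\lambda$. By a change of
variable,
\[
  \frac1L\int_0^L\Omega(y(\lambda))\rd\lambda
  =\frac1{\kappa L}\int_\sigma^{\sigma+\kappa L}\Omega(y)\rd y+O(1/R).
\]
Replacing $\sigma$ with $0$ changes the last average by at most
$2\sup|u_1|/(\kappa L)$. We integrate (\ref{shift}) over $\lambda$, using
dominated convergence, and subtract the same relation for $\sigma=0$. In view
of (\ref{geo}), the limit $R\to\infty$ yields
\[
  |u_2(\exp_q(\sigma e))-u_2(q)|\leqslant\frac{2\sqrt6\,\sup|u_1|}{\ell L}.
\]
Since $L$, $q$, $e$, $\sigma$ are arbitrary, $u_2$ is locally constant, and
hence constant.
\end{proof}

\section{Rescaling and Averaging for Constant Mass}\label{sec:mass}

In this section, (B) or (C) holds, so that $\Gamma=0$. Put $\alpha:=0$ under
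(B) and $\alpha:=2/(d-2)$ under (C). For a smooth function $\phi$ on
$[0,\ell]$ with $\phi(0)=\sigma\in[0,1]$, define
\begin{equation}\label{resc}
  \theta(s):=s+\frac{\phi(s)}R,\qquad \mu:=\dot\theta,\qquad
  \nu:=\mu^\alpha,\qquad \wt Q(s):=\nu(s)Q(\theta(s)).
\end{equation}
Under (B), $\nu=1$, and the terms below which contain derivatives of $\nu$ are
absent. As before, $\vartheta$ is the minimum of $\ell$ and the first time when
$\theta\geqslant\zeta$. The normalised velocities are $Y:=\dot Q/R$ and
$\wt Y:=\dot{\wt Q}/R$.

\begin{lem}\label{lem:resc}
The family \textup{(\ref{resc})} is admissible, with
\begin{equation}\label{b}
  b=\big((2\alpha+1)\ddot\phi I_n-\dot\phi\,G(\wt Q)\big)\wt Y+o(1)
\end{equation}
uniformly for $s<\vartheta$. Its constant $\Lambda$ depends only on the system
and a bound for $\|\phi\|_{C^3}$. Also, $\wt Q(0)\to Q_0+\sigma Y_0$ in
probability.
\end{lem}
\begin{proof}
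With $Q$, $\dot Q$ evaluated at $\theta(s)$, the velocity
$\dot{\wt Q}=\nu\mu\dot Q+\dot\nu Q$ has diffusion matrix
$\nu^2\mu^3A=A+O(1/R)$ and drift $a(\wt Z)+b$, where
\begin{align*}
  b={}&\big((2\dot\nu\mu+\nu\dot\mu)I_n-\nu\mu(\mu-1)G\big)\dot Q
     +(\ddot\nu I_n+\dot\nu G)Q\\
     &+M^{-1}\big(V'(\nu Q)-\nu\mu^2V'(Q)\big).
\end{align*}
The first term gives the leading part of (\ref{b}). Under (B), the last term is
$o(1)$ by (\ref{force}).

Under (C), $Q=o(R)$ up to $\zeta$ by (\ref{hom}). Thus the second term and
$(\nu-1)Q$ are $o(1)$. By (\ref{Vreg}), it follows that $H(\wt Z)\leqslant4R^2$,
and $V(\lambda Q)\leqslant4R^2$ for $\lambda$ between $1$ and $\nu$. Since
$\nu\mu^2=\nu^{d-1}$, the difference in the last term equals
\[
  \nu^{d-1}\int_1^\nu\lambda^{-d}
  \big(V''(\lambda Q)\lambda Q-(d-1)V'(\lambda Q)\big)\rd\lambda
  =O(1/R)\,o(R).
\]
The assertion about $\wt Q(0)$ follows from (\ref{geo}).
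\end{proof}

\begin{lem}\label{lem:C}
Under condition \textup{(C)}, the function $u_2$ in \textup{(\ref{BVP})} is
constant.
\end{lem}
\begin{proof}
Take $(Q_0,Y_0)=(q,e)$ with $\|e\|_M=1$. We first show that $u_1$ is Lipschitz.
For this purpose, apply Lemmas~\ref{lem:stab} and \ref{lem:resc} with $t_1/2$
in place of $\ell$ to the solution $w_1(s,z):=\wh u(t_1-s,z)$, which satisfies
(i). Let $\phi=\sigma\phi_0$, where $\phi_0$ is fixed, $\phi_0(0)=1$, and
$\phi_0$ vanishes near $t_1/2$. Then $\wt Z(t_1/2)=Z(t_1/2)$, and
$\bE w_1(t_1/2,Z(t_1/2))=u_1(q)$ by the martingale property. Also,
$|b|\leqslant C\sigma+o(1)$, and $\Lambda$ is independent of $q$, $e$,
$\sigma$. Therefore, (\ref{energy}) and (\ref{stab}) give
\[
  |u_1(q+\sigma e)-u_1(q)|\leqslant C\sigma
\]
with $C$ independent of $q$, $e$, $\sigma$.

Now return to (\ref{BVP}), and let $\phi$ solve
\begin{equation}\label{phi}
  (2\alpha+1)\ddot\phi=\gamma\dot\phi,\qquad \phi(0)=\sigma,\qquad \phi(\ell)=0.
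\end{equation}
The solution is a linear combination of $1$ and $\re^{\gamma s/(2\alpha+1)}$.
Since $G=\gamma I_n$, we have $b=o(1)$. Also,
$\wt Q(\ell)-Q(\ell)=(\nu(\ell)-1)Q(\ell)\to0$ in probability. By
Lemma~\ref{lem:stab}, the Lipschitz property of $u_1$ and (\ref{mean}),
\[
  u_2(q+\sigma e)=\lim\bE u_1(\wt Q(\ell))=\lim\bE u_1(Q(\ell))=u_2(q).\qedhere
\]
\end{proof}

For anisotropic damping, no choice of $\phi$ cancels (\ref{b}) for all
velocities. We will launch the particle near an eigenvector of the averaged
damping matrix and show that the oscillating remainder has no effect. Under
(B), let $\bar G$ be the mean of $G$ over $\mT^n$, or $G$ itself if $F$ is
constant, and put
\[
  m(q,y):=(G(q)-\bar G)y.
\]

\begin{lem}\label{lem:ave}
Suppose \textup{(B)} holds and $(Q_0,Y_0)$ has a bounded PDF. Then
\begin{equation}\label{ave}
  \bE\sup_{t\leqslant\zeta}\Big|\int_0^tm(Q,Y)\rd s\Big|\to0,\qquad
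  \bJ\big(\dot\phi\,m(\wt Q,\wt Y)^\rT\d_vw\big)\to0.
\end{equation}
\end{lem}
\begin{proof}
If $F$ is constant, then $m=0$, so let $S=\mT^n$. The noise fields of $Z$ are
divergence-free, the Ito and Stratonovich forms of its equation coincide, and
the drift has divergence $-\mathrm{Tr}\,G$. By Liouville's formula for
stochastic flows \cite[Chapter 4]{Ku}, the injective map $Z(0)\mapsto Z(s)$ has
Jacobian determinant $\exp(-\int_0^s\mathrm{Tr}\,G(Q))\geqslant\re^{-Cs}$.
Hence, the PDF of $(Q(s),Y(s))$ is bounded uniformly in $R$ and
$s\leqslant\ell+1$. The same holds for $(\wt Q(s),\wt Y(s))$, because $\theta$
is deterministic.

Up to the stopping times, $Y$ and $\wt Y$ stay in a fixed ball $\mathcal B$. By
(\ref{energy}) and the Cauchy-Schwarz inequality, both expressions in
(\ref{ave}) are therefore bounded by $C\|m\|_{L^2(\mT^n\times\mathcal B)}$ for
any function $m$, uniformly in $R$. Our $m$ has zero mean in $q$, and
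hyperplanes have zero measure. By approximation, it suffices to treat
\[
  m(q,y)=\re^{ik^\rT q}\chi(y),\qquad k\in\mathbb{Z}^n\setminus\{0\},
\]
where $\chi$ is a smooth $\mathbb{C}^n$-valued function with compact support in
$\{k^\rT y\ne0\}$. Below, $m$ is evaluated at $(q,v/R)$.

Let $\cO_j$ denote the class of functions $R^{-j}g_R(s,q,v/R)$, where $g_R$ has
uniformly bounded support and derivatives of every order. Since $\Gamma=0$ and
$S$ is compact, $\cA-v^\rT\d_q$ preserves $\cO_j$. The operators $v^\rT\d_q$
and $\d_v$ map this class to $\cO_{j-1}$ and $\cO_{j+1}$, respectively. Thus
$\psi_1:=m/(ik^\rT v)\in\cO_1$ satisfies $\cA\psi_1-m\in\cO_1$. The Ito lemma
for $\psi_1$ and Doob's inequality give the first limit.

For the second limit, put $\psi:=-\dot\phi\,m/(k^\rT v)^2$. Then
\[
  \psi\in\cO_2,\qquad \cA\psi\in\cO_1,\qquad \cA^2\psi-\dot\phi\,m\in\cO_1.
\]
Consider the corrector
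\[
  N:=\psi^\rT\d_qw+(\cA\psi)^\rT\d_vw.
\]
By (\ref{der}) and (\ref{rho}), $N=O(R^{-2}\rho^{-3})=o(1)$ and
$\d_v^2N=O(R^{-2}\rho^{-5})=o(R)$. In the present case, $\d_va=O(1)$ and
$\d_qa=O(R)$, so that differentiation of $\cA w=0$ gives
\[
  \cA\d_vw=-\d_qw+O(\rho^{-1}),\qquad \cA\d_qw=O(R\rho^{-1}+\rho^{-2}).
\]
In $\cA N$, the terms $\pm(\cA\psi)^\rT\d_qw$ cancel. The cross terms produced
by the diffusion are bounded by constant multiples of
\[
  |\d_v\psi|\,|\d_v\d_qw|=O(R^{-3}\rho^{-4}),\qquad
  |\d_v\cA\psi|\,|\d_v^2w|=O(R^{-2}\rho^{-2}).
\]
Apart from $\dot\phi\,m^\rT\d_vw$, the other terms are $O(R^{-1}\rho^{-1})$.
All these errors tend to zero, and so does $\langle\Delta,\d_v^2N\rangle$.
Hence,
\begin{equation}\label{AN}
  \wt\cA N=\dot\phi\,m^\rT\d_vw+b^\rT\d_vN+o(1).
\end{equation}
By (\ref{square}) and (\ref{energy}), the quantity $J:=\bJ(|\d_vN|^2)$
satisfies $J\leqslant o(1)(1+\sqrt J)$, whereby $J\to0$. On the other hand,
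$\bJ(\wt\cA N)\to0$ by the Ito lemma, because $N=o(1)$. The second limit now
follows from (\ref{AN}).
\end{proof}

\begin{lem}\label{lem:B}
Under condition \textup{(B)}, the function $u_2$ in \textup{(\ref{BVP})} is
constant.
\end{lem}
\begin{proof}
The matrix $\bar G$ is a product of two positive definite symmetric matrices,
so it has a basis of eigenvectors with positive eigenvalues. Let
$\bar Ge=\gamma e$ with $\|e\|_M=1$. Take $(Q_0,Y_0)$ uniformly distributed in
the ball of a small radius $\varepsilon$ about $(q,e)$, and let $\phi$ solve
(\ref{phi}) with $\alpha=0$. Then $\wt Q(\ell)=Q(\ell)$, and
\[
  b=\dot\phi\,(\gamma I_n-\bar G)\wt Y-\dot\phi\,m(\wt Q,\wt Y)+o(1).
\]
A combination of (\ref{mean}), (\ref{stab}) and the second limit in
(\ref{ave}) gives
\begin{equation}\label{last}
  \bE\big(u_2(Q_0)-u_2(Q_0+\sigma Y_0)\big)
  =\bJ\big(\dot\phi\,((\gamma I_n-\bar G)\wt Y)^\rT\d_vw\big)+o(1).
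\end{equation}
The normalised velocity obeys
\[
  \rd Y=-\big(\bar GY+m(Q,Y)+R^{-1}M^{-1}V'\big)\rd s+R^{-1}M^{-1}\sqrt D\,\rd W.
\]
By (\ref{force}), the first limit in (\ref{ave}) and Gronwall's lemma,
$Y(s)-\re^{-s\bar G}Y_0\to0$ in probability, uniformly for $s\leqslant\zeta$.
Moreover, $|(\gamma I_n-\bar G)\re^{-s\bar G}Y_0|\leqslant C\varepsilon$. The
constant $\Lambda$, and hence the bound (\ref{energy}), is independent of
$\varepsilon$. Letting $R\to\infty$, we find that the left-hand side of
(\ref{last}) is at most $C\varepsilon$ in absolute value. As
$\varepsilon\to0$, this gives $u_2(q+\sigma e)=u_2(q)$. The eigenvectors $e$
span $\mR^n$, so $u_2$ is constant.
\end{proof}

\section{The Number of Entropy Dissipation Breaks}\label{sec:main}

The preceding lemmas combine into the main result.

\begin{thm}\label{th:main}
Suppose the system \textup{(\ref{SH})} satisfies the standing assumptions of
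Section~\textup{\ref{sec:sys}} and one of the conditions \textup{(A)},
\textup{(B)}, \textup{(C)}, and let \textup{(\ref{init})} hold. Then
$\fS_\tau$ contains at most one point. If, in addition, the initial entropy is
finite, then
\[
  \limsup_{s\to t}\frac{\cF(s)-\cF(t)}{s-t}<0
\]
for all $t\in(0,\tau)$ with at most one exception.
\end{thm}
\begin{proof}
If $t_1<t_2$ are breaks, then $u_2$ is constant by Lemma~\ref{lem:A},
\ref{lem:B} or \ref{lem:C}. Hence, $f(t_2,\cdot)=f_*$ and $t_2\geqslant\tau$.
The second assertion follows from (\ref{Dini}).
\end{proof}

For these systems, the inflection of the entropy described in \cite{V1}
therefore takes place at most once. The same applies to the
$\chi^2$-divergence in \cite{V2}. Section~\ref{sec:lin} shows that the
exceptional point can be present.

Without a structural condition, the high-speed limit still restricts the late
breaks.

\begin{thm}\label{th:torus}
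Let $S=\mT^n$, with arbitrary smooth $V$, smooth positive definite $M$, $D$,
and any initial distribution. If $\fS$ is unbounded, then
$\re^{\lambda t}\cF(t)\to0$ for every $\lambda>0$, as $t\to+\infty$ in $\fS$.
In particular, the breaks cease after a finite time if
$\liminf_{t\to+\infty}t^{-1}\ln\cF(t)>-\infty$.
\end{thm}
\begin{proof}
Fix a break $t_1$, and let $t_2=t_1+\ell$ be a later one. For a smooth function
$\varphi$ on $S$, the function $\cL^k\varphi$ is a polynomial in $v$ of degree
at most $k$, and its part of degree $k$ is $\cL_0^k\varphi$. Put
\[
  [\varphi]_k:=\sup_{q\in S,\ \|v\|_M=1}|\cL_0^k\varphi(q,v)|.
\]
Choose $c>0$ with $F\succcurlyeq cM$. For even $k$, (\ref{dH}) gives
$\cL(H^{k/2})\leqslant-kcH^{k/2}+C_kH^{k/2-1}$. By induction, all moments of
$H$ are locally bounded in time, and
\[
  \bE_zH(Z(\ell))^{k/2}\leqslant\re^{-kc\ell}H(z)^{k/2}+O(H(z)^{k/2-1}).
\]
We differentiate the identity $\wh u(t_1+s,z)=\bE_zu_1(Q(s))$ $k$ times at
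$s=\ell$, using (\ref{uhat}) on the left and Dynkin's formula on the right.
The result is
\[
  \cL^ku_2(z)=\bE_z\cL^ku_1(Z(\ell)).
\]
Division by $\|v\|_M^k$ and the limit $\|v\|_M\to\infty$ lead to
$[u_2]_k\leqslant\re^{-kc\ell}[u_1]_k$.

Let $\delta:=\max u_2-\min u_2$. The Landau-Kolmogorov inequality
$\|g'\|_\infty\leqslant C_k\|g\|_\infty^{1-1/k}\|g^{(k)}\|_\infty^{1/k}$ on
$\mR$, applied to $u_2-\min u_2$ along unit-speed geodesics, gives
\[
  \delta\leqslant\mathrm{diam}(S)\,[u_2]_1\leqslant C_k\delta^{1-1/k}[u_2]_k^{1/k}.
\]
Thus $\delta\leqslant C_k[u_2]_k$, and
\[
  \cF(t_2)\leqslant\int f_*(u_2-1)^2\leqslant\delta^2
  \leqslant C_k[u_1]_k^2\,\re^{-2kc(t_2-t_1)}.
\]
Here, $C_k$ is independent of $t_2$, and the even integer $k$ is arbitrary.
\end{proof}

\section{Asymptotically Linear Dynamics and Focal Times}\label{sec:lin}

Quadratic growth of $V$ lies between the regimes of Theorem~\ref{th:main}. Let
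$S=\mR^n$, let $M$ and $F$ be constant, and suppose that
\begin{equation}\label{K}
  V''(q)\to K\succ0\qquad\text{as }|q|\to\infty.
\end{equation}
The response of the limiting linear system to its initial velocity is the
matrix $\Phi$ defined by
\[
  M\ddot\Phi+F\dot\Phi+K\Phi=0,\qquad \Phi(0)=0,\qquad \dot\Phi(0)=I_n.
\]
We call $\ell>0$ a \emph{focal time} if $\det\Phi(\ell)=0$.

\begin{thm}\label{th:lin}
Under the standing assumptions, let $S=\mR^n$, let $M$, $F$ be constant, and
suppose \textup{(\ref{init})} and \textup{(\ref{K})} hold. Then the distance
between any two distinct points of $\fS_\tau$ is a focal time. Conversely, let
$V=1+\frac12\|q\|_K^2$. For any $t_1>0$ and any focal time $\ell$, there is an
initial PDF satisfying \textup{(\ref{init})} for which
$t_1,t_1+\ell\in\fS_\tau$.
\end{thm}
\begin{proof}
Suppose $\ell$ in (\ref{BVP}) is not focal. Then, for any $\xi_0\in\mR^n$, the
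equation $M\ddot\xi+F\dot\xi+K\xi=0$ has a solution with $\xi(0)=\xi_0$ and
$\xi(\ell)=0$. Take $(Q_0,Y_0)=(q,e)$ with $\|e\|_M=1$. Since $V''$ is bounded,
the family $\wt Q:=Q+\xi$ is admissible with $\vartheta=\min(\zeta,\ell)$,
$\Delta=0$ and
\[
  b=M^{-1}\big(V'(Q+\xi)-V'(Q)-K\xi\big).
\]
By (\ref{K}), $V'(Q)=KQ+o(R)$ up to $\zeta$, so that $Q(s)/R\to\Phi(s)e$ in
probability by Gronwall's lemma. The analytic function $\Phi(s)e$ is not
identically zero and so has finitely many zeros in $[0,\ell]$. At all other
times, $|Q(s)|\to\infty$ and hence $b\to0$ in probability. Thus
$\bJ(|b|^2)\to0$. Lemma~\ref{lem:stab} and (\ref{mean}) give
$u_2(q+\xi_0)=u_2(q)$, whereby $t_2\geqslant\tau$.

For the converse, we use the usual plane wave solutions. For
$j\in\mR^n\setminus\{0\}$, put
\[
  k(t)=\begin{bmatrix}k_q(t)\\k_v(t)\end{bmatrix}
  :=\re^{(t-t_1)E^\rT}\begin{bmatrix}j\\0\end{bmatrix},\qquad
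  E:=\begin{bmatrix}0&I_n\\-M^{-1}K&-G\end{bmatrix},
\]
so that $k_v(t)=\Phi(t-t_1)^\rT j$. Direct substitution shows that
\begin{equation}\label{wave}
  \wh u(t,z):=1+\frac12\exp\Big(-\frac12\int_0^t\|k_v(s)\|_A^2\rd s\Big)
  \sin(k(t)^\rT z)
\end{equation}
solves (\ref{uhat}). This function is positive and bounded, and it has unit
equilibrium mean because the sine is odd. It therefore specifies a probability
solution of the FPKE, which is unique for a linear system. As $k(t)\ne0$, we
have $\tau=+\infty$, and the breaks are the positive times at which
$\Phi(t-t_1)^\rT j=0$. It remains to take $j$ in the kernel of
$\Phi(\ell)^\rT$.
\end{proof}

The formula (\ref{wave}) also applies to the free rotor, where $S=\mT^n$,
$V=1$, $K=0$ and $j\in\mathbb{Z}^n\setminus\{0\}$. In that case, $k_q=j$, and
$\Phi(t)=\int_0^t\re^{-sG}\rd s$ is nonsingular for $t\ne0$. Thus
$\fS_\tau=\{t_1\}$ for any prescribed $t_1>0$, and the bound in
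Theorem~\ref{th:main} is attained.

If $F=\gamma M$, the focal times are the positive integer multiples of
$\pi/\sqrt{\lambda-\gamma^2/4}$, where $\lambda$ runs over the eigenvalues of
$M^{-1}K$ exceeding $\gamma^2/4$. In particular, (\ref{wave}) has infinitely
many breaks for a one-dimensional underdamped oscillator, so that $o(V)$ cannot
be replaced with $O(V)$ in (A) or (B).

As an illustration, let $M=I_n$ and $F=\gamma I_n$, and let $V\geqslant1$ be
any smooth potential equal to $c|q|^d$ outside a ball, with $c,d>0$. Under
(\ref{init}), Theorems~\ref{th:main} and \ref{th:lin} show that a second
pre-equilibrium break requires both $d=2$ and $\gamma^2<8c$.

\section{Conclusion}\label{sec:conc}

We have compared two entropy dissipation breaks through the high-speed
trajectories which connect them. Under any of the conditions (A)--(C), together
with (\ref{init}), the second break can only occur at equilibrium. The
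countable exceptional set in the strict monotonicity theorem of \cite{V1} then
reduces to at most one point. For asymptotically linear systems, repeated
breaks are tied to the focal times of the limiting oscillator.

Three questions are not settled here. The first is whether the bound of one
break holds on a torus with variable mass and anisotropic damping, where we
have only Theorem~\ref{th:torus}. The second is whether (\ref{init}) can be
removed on unbounded position spaces. The third is which nonquadratic
potentials satisfying (\ref{K}) actually admit two pre-equilibrium breaks.

\begin{thebibliography}{99}

\bibitem{AAS} F.~Achleitner, A.~Arnold, D.~St\"urzer, Large-time behavior in
non-symmetric Fokker-Planck equations, arXiv:1506.02470 (2015).

\bibitem{AE} A.~Arnold, J.~Erb, Sharp entropy decay for hypocoercive and
non-symmetric Fokker-Planck equations with linear drift, arXiv:1409.5425
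(2014).

\bibitem{AKN} V.I.~Arnold, V.V.~Kozlov, A.I.~Neishtadt, \emph{Mathematical
Aspects of Classical and Celestial Mechanics}, 3rd ed., Springer, 2006.

\bibitem{DV} L.~Desvillettes, C.~Villani, On the trend to global equilibrium in
spatially inhomogeneous entropy-dissipating systems: the linear Fokker-Planck
equation, \emph{Comm. Pure Appl. Math.} 54 (2001), 1--42.

\bibitem{GW} A.~Guillin, F.-Y.~Wang, Degenerate Fokker-Planck equations: Bismut
formula, gradient estimate and Harnack inequality, \emph{J. Differential
Equations} 253 (2012), 20--40.

\bibitem{HS} C.~Henderson, S.~Snelson, $C^\infty$ smoothing for weak solutions
of the inhomogeneous Landau equation, \emph{Arch. Ration. Mech. Anal.} 236
(2020), 113--143.

\bibitem{H} L.~H\"ormander, Hypoelliptic second order differential equations,
\emph{Acta Math.} 119 (1967), 147--171.

\bibitem{Ko} J.J.~Kohn, Pseudo-differential operators and hypoellipticity,
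\emph{Proc. Sympos. Pure Math.} 23, Amer. Math. Soc., 1973, 61--69.

\bibitem{Kr} N.V.~Krylov, Quasiderivatives and interior smoothness of harmonic
functions associated with degenerate diffusion processes, \emph{Electron. J.
Probab.} 9 (2004), 615--633.

\bibitem{Ku} H.~Kunita, \emph{Stochastic Flows and Stochastic Differential
Equations}, Cambridge University Press, 1990.

\bibitem{LaLi} L.D.~Landau, E.M.~Lifshitz, \emph{Mechanics}, 3rd ed., Pergamon
Press, 1976.

\bibitem{LL} B.~Li, J.~Lu, Space-time HWI inequalities and the Wasserstein
current for kinetic equations, arXiv:2611.04831 (2026).

\bibitem{L} J.~Lu, A sharp hypocoercive entropy decay estimate for underdamped
Langevin dynamics, arXiv:2605.01933 (2026).

\bibitem{Vi} C.~Villani, On the kinetic Fokker-Planck equation in curved
geometry, arXiv:2608.14904 (2026).

\bibitem{V1} I.G.~Vladimirov, Position-momentum conditioning, relative entropy
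decomposition and convergence to equilibrium in stochastic Hamiltonian systems,
arXiv:2312.09475 (2023).

\bibitem{V2} I.G.~Vladimirov, Renyi's relative entropy Lyapunov functional for
convergence to invariant measure in dissipative stochastic Hamiltonian systems,
arXiv:2609.16297 (2026).

\end{thebibliography}
\end{document}
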